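# Pilot Overhead of Orthogonal Matching Pursuit for Hierarchically-Sparse Massive MIMO Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Estimators that exploit the hierarchical sparsity of a wideband massive MIMO channel need a number of pilot subcarriers that is independent of the number of paths. In simulations, orthogonal matching pursuit (OMP) matches them without using the hierarchy. We determine how many pilots OMP needs in the worst case. Suppose that there are $s$ paths, at most $k$ per angle, and that $M_p$ of $M$ antennas are observed. For random subcarrier and antenna selection, the requirement is, up to logarithmic factors,
$$N_p\asymp k+s\sqrt{1/M_p-1/M}.$$
With the smallest number of antennas, the overhead therefore grows like $\sqrt s$. The upper bound holds for exact and weak OMP, and the matching lower bound holds for weak OMP with any weakness parameter below one. Exact OMP is shown to fail for every fixed undersampled pilot design once the second term is large enough. In contrast, plain $\ell_1$ minimization needs only about $k$ pilots.

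**Index Terms:** massive MIMO, channel estimation, training overhead, hierarchical sparsity, orthogonal matching pursuit, Kronecker compressive sensing

## I. Introduction

Every subcarrier spent on training is lost for data, so an estimator whose pilot requirement does not grow with the system load is valuable. Wunder, Stefanatos, Flinth, Roth and Caire [1] showed that a large array makes this possible. The antennas separate the paths by angle, and the pilots only have to resolve the few paths that share an angle. Their algorithms, HiIHT and HiHTP, enforce this structure in every iteration.

They also observed that OMP performs about as well in simulations, and suggested that their analysis might extend to it. This paper asks what an estimator pays, in pilots, for ignoring the hierarchy.

### A. Related Work

The guarantees of [1] rest on the hierarchical restricted isometry property (HiRIP) of Kronecker products [2]. The multi-stage method of [3] also uses the hierarchy explicitly. The ordinary restricted isometry property (RIP) of a Kronecker product is no better than that of its worse factor [4]. Hence the RIP analyses of OMP [5], [6] require about $s$ pilots, and the coherence analyses [7], [8] about $s^2$.

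In the other direction, Rauhut [9] showed that the first selection of OMP can be wrong when a partial Fourier matrix has far fewer than $s^2$ rows. Our converse starts from this phenomenon. A wrong selection alone is harmless, however, because later iterations can correct it [5]. Finally, [10] proves that $\ell_1$ minimization recovers a fixed matrix with sparse rows and columns from a Kronecker product of random sparse binary matrices.

The discussion in [1] points to an earlier study of OMP on hierarchically sparse vectors, which we have not been able to consult. It nevertheless leaves the extension of its guarantees to OMP open.

### B. Contributions

- OMP is shown to recover every channel with about $k+\mu s$ pilots, where $\mu$ is the coherence of the antenna matrix. The proof bounds how many selections can accumulate at one angle.
- A matching converse is given. Groups of paths at other angles can imitate a path at a chosen angle. OMP then selects a full basis of wrong atoms there, and a true path at that angle is lost. In particular, the HiRIP does not imply recovery by OMP.
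- Plain $\ell_1$ minimization is shown to succeed with the overhead of [1]. The additional pilots are therefore a cost of greedy selection.

### C. Notation

The Euclidean or Frobenius norm is $\|\cdot\|$, and the spectral norm is $\|\cdot\|_{\rm op}$. Inner products are conjugate-linear in the first argument. For an orthogonal projector $P$, we write $P^\perp=I-P$. The letters $c,C$ denote positive universal constants, and $a\lesssim b$ means $a\le Cb$.

**Definition 1 (RIP constant).** $\delta_l(A)$ is the largest spectral norm of a principal submatrix of $A^HA-I$ of size at most $l$.

Thus the submatrix of $A^HA-I$ with rows $\mathcal I$ and columns $\mathcal I'$ has spectral norm at most $\delta_{|\mathcal I\cup\mathcal I'|}(A)$. If $b_j$ are the columns of $B$ and at most $l$ of the vectors $v_j$ are nonzero, applying the definition row by row gives
$$\Big|\,\big\|\textstyle\sum_jv_jb_j^T\big\|^2-\sum_j\|v_j\|^2\Big|\le\delta_l(B)\sum_j\|v_j\|^2.\tag{1}$$

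## II. Channel Model and Problem Statement

We use the on-grid model of [1] and abbreviate $n=N_p$ and $m=M_p$. The noiseless observation is
$$Y=AXB^T=\sum_{i,j}X_{ij}\phi_{ij},\qquad\phi_{ij}=a_ib_j^T,$$
where $A\in\mathbb C^{n\times N}$ and $B\in\mathbb C^{m\times M}$ have unit-norm columns $a_i$ and $b_j$. A row of $X$ corresponds to a user–delay pair, and a column to an angle. The $\phi_{ij}$ are called atoms.

Let $\Sigma_{s,k}$ be the set of matrices with at most $s$ nonzero entries, at most $k$ of them in each column. The channels of the frequency-space option of [1] belong to it with $s=VL$ and $k=K_VK_L$. The set $\Sigma_{s,1}$ is exactly the class of $(s,1,1)$-hierarchically sparse channels.

The *random design* is the phase-shifted pilot design of [1] at full load, $UD=N$. Up to row phases, $A$ and $B$ are then normalized, uniformly random row subsets of DFT matrices. In particular,
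$$AA^H=(N/n)I,\qquad BB^H=(M/m)I.\tag{2}$$
We set
$$\mu=\max_{j\ne j'}|\langle b_j,b_{j'}\rangle|,\qquad\mu_0=\sqrt{1/m-1/M},\qquad\Lambda=\log(NM).$$

**Definition 2 (OMP).** Let $0<\rho\le1$. A *$\rho$-run* starts with the residual $r_1=Y$. If $r_t\neq0$, step $t$ selects an atom $\phi$ with
$$|\langle\phi,r_t\rangle|\ge\rho\lambda_t,\qquad\lambda_t=\max_{i,j}|\langle\phi_{ij},r_t\rangle|.$$
The new estimate is the least squares fit of $Y$ by the selected atoms, and $r_{t+1}$ is its residual. The run halts when the residual vanishes.

The case $\rho=1$ is exact OMP, and $\rho<1$ is weak OMP [6]. The selected atoms are linearly independent. Hence a run has recovered $X$ exactly when it has selected the whole support of $X$, and it then halts.

**Problem 3.** How many pilots are needed for OMP to recover every $X\in\Sigma_{s,k}$? Does $\ell_1$ minimization need as many?

## III. Performance Analysis and Overhead Requirements

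We first give deterministic results and then evaluate them for the random design.

### A. Recovery Guarantee for OMP

**Theorem 4.** *There are $c,C>0$ with the following property. Let $\ell=\log_2(8s)$ and $\epsilon=c\ell^{-3/2}$, and let $q\ge C\ell^3(k+\mu s)$ be an integer. Suppose that*
$$\delta_l(A)\le\epsilon\sqrt{l/q}\quad(l\le3q),\qquad\delta_l(B)\le\epsilon\sqrt{l/s}\quad(l\le3s).$$
*Then every $\rho$-run with $\rho\ge1/2$ recovers every $X\in\Sigma_{s,k}$ in fewer than $2s$ steps.*

*Proof:* See Appendix A.

### B. Converse Results

The converses assume that
$$BB^H=(M/m)I,\qquad m<M,\qquad\delta_s(B)\le M\mu_0^2/2.\tag{3}$$
This ensures that $B$ remains a frame when any $s$ columns are removed.

**Theorem 5.** *Assume (2), (3) and $n<N$. Let $T\ge s$ and $1\le q\le n$ be integers with*
$$\delta_q(A)\le\tfrac12,\qquad\delta_T(B)\le\tfrac12,\qquad\mu^2Tn/q\le\tfrac1{256}.$$
*If $s\mu_0\ge C\Lambda^2n$, then for every $\rho<1$ there are an $X\in\Sigma_{s,1}$ and a $\rho$-run that does not recover $X$ within $T$ steps.*

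The constant does not depend on $\rho$. The slack $\rho<1$ serves only to keep exact ties from being resolved differently after a small perturbation. The next result needs neither the slack nor a limit on the number of steps, but it does not quantify the dependence on $n$.

**Theorem 6.** *For every $A$ of rank $n<N$ there is a constant $C_A$ with the following property. If $B$ satisfies (3), $\mu\le1/2$ and $s\mu_0\ge C_A$, then exact OMP, with ties resolved by any fixed ordering of the atoms, never recovers some $X\in\Sigma_{s,1}$.*

*Proofs:* See Appendix B.

### C. Recovery Guarantee for $\ell_1$ Minimization

Let $Y=AXB^T+Z$ with $\|Z\|\le\eta$, and let $\hat X$ minimize $\sum_{i,j}|\hat X_{ij}|$ subject to $\|A\hat XB^T-Y\|\le\eta$.

**Theorem 7.** *Assume (2), $k\le q\le n$ and $\delta_{2q}(A),\delta_{2s}(B)\le1/10$. Then $\|\hat X-X\|\lesssim\sqrt{n/q}\,\eta$ for all $X\in\Sigma_{s,k}$.*

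*Proof:* See Appendix C.

### D. Overhead Under the Random Design

**Theorem 8.** *Let $k\le s$ and $M_p\ge C\Lambda^8s$. With probability $1-O(1/N+1/M)$, the random design has the following properties.*

1. *If $N_p\ge\min\{N,\ C\Lambda^{12}(k+s\mu_0)\}$, every $\rho$-run with $\rho\ge1/2$ recovers every $X\in\Sigma_{s,k}$ in fewer than $2s$ steps.*
2. *Suppose that $M-M_p\ge C\Lambda^4s$ and $N_p<\min\{N,\ c\Lambda^{-2}(k+s\mu_0)\}$. Then for every $\rho<1$, some $\rho$-run fails to recover some $X\in\Sigma_{s,k}$ within $\lfloor cM_p/\Lambda^8\rfloor\ge2s$ steps.*
3. *If $N_p\ge C\Lambda^4k$, then $\ell_1$ minimization satisfies $\|\hat X-X\|\lesssim\Lambda^2\eta$ for every $X\in\Sigma_{s,k}$.*

*Proof:* See Appendix D.

We note some consequences, ignoring logarithmic factors.

- For $k=1$ and $M_p\approx s\le M/2$, OMP needs about $\sqrt s$ pilots. HiHTP and $\ell_1$ minimization need about one, and the standard RIP analysis of OMP asks for about $s$.
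- For $M_p\le M/2$, OMP matches the overhead of HiHTP only when $M_p\gtrsim(s/k)^2$. With the full array, $\mu_0=0$ and there is no penalty.
- The OMP simulations of [1] have either $M_p=M$, or $s=6$, $M=256$ and $M_p=64$, which gives $s\mu_0\approx0.65$. The absence of a visible penalty there is consistent with Theorem 8.
- In Theorem 6, fix a matrix $A$ with small RIP constants, and take $B$ random with $M=2m$ and $s\approx m/\log^5m\to\infty$. By [1, Lemma 7], exact OMP then fails for Kronecker products with arbitrarily small HiRIP constants.
- The OMP results concern noiseless, uniform recovery. The channels constructed in the converses have path gains of very different sizes, and nothing is claimed about typical channels.

## IV. Conclusion

Antenna subsampling lets each path leak into the other angles. Under uniform recovery, OMP pays for this leakage with about $s\sqrt{1/M_p-1/M}$ additional pilots, while $\ell_1$ minimization does not. The logarithmic factors were not optimized. It remains open whether the quantitative converse holds for $\rho=1$ in the presence of exact ties, and without a limit on the number of steps.

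## Appendix A: Proof of Theorem 4

Implied constants do not depend on the constants $c,C$ of the theorem, provided $c$ is small.

Fix $X$ and a run. Let $T\le2s$ be the largest integer such that the run has at least $T$ steps and no column receives more than $q$ of the first $T$ selections. We show that $T<2s$ and that every column receives fewer than $q$ of these selections. By maximality, the run then halts after step $T$.

Let $\mathcal S$ be the union of the support of $X$ and the first $T$ selected positions. Number its elements so that the position selected in step $t$ has number $t$. Let $d_i$ and $c_j$ count the elements of $\mathcal S$ in row $i$ and column $j$. Then $|\mathcal S|\le3s$ and $c_j\le2q$.

Let $x\in\mathbb C^{\mathcal S}$ list the entries of $X$. Let $\Phi$ have the vectorized atoms of $\mathcal S$ as columns, and put $\Gamma=\Phi^H\Phi$. By (1) and the RIP of $A$,
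$$\|\Gamma-I\|_{\rm op}\le4\epsilon\le\tfrac12.\tag{4}$$
In particular, a vanishing residual after step $T$ implies recovery.

Write $\Phi=QR$, where $Q$ has orthonormal columns and $R$ is upper triangular with positive diagonal. Then $\|R^{-1}\|_{\rm op}\le\sqrt2$ and $R_{tt}\le1$. Put $\alpha=Rx$. A subscript such as $\ge t$ means that all other entries are set to zero. For $t\le T$,
$$r_t=Q\alpha_{\ge t}=\Phi h_t,\qquad h_t=R^{-1}\alpha_{\ge t},\qquad R_{tt}|\alpha_t|\ge\lambda_t/2,$$
and $h_t$ agrees with $x$ on the indices $u\ge t$. We will use the elementary inequality
$$y\le K\min(1,y)+y^2/K\qquad(y\ge0,\ K\ge1).\tag{5}$$

**Step 1: Levels.** Step $t\le T$ has *level* $\lambda\in\{2^e:e\in\mathbb Z\}$ if $\lambda\le\lambda_t<2\lambda$. Let $t_\lambda^-$ and $t_\lambda^+$ be the first and last steps of level $\lambda$. Sums over $\lambda$ range over the levels that occur.

We have
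$$\|r_t\|^2=\langle r_t,Y\rangle\le\lambda_t\|x_{\ge t}\|_1,\qquad\|x_{\ge t}\|^2\le2\|r_t\|^2.\tag{6}$$
Therefore $\lambda_t\le\|r_t\|\le\sqrt{2s}\,\lambda_t$. Since $\|r_t\|$ is nonincreasing, $\lambda\le\|r_t\|\lesssim\sqrt s\,\lambda$ throughout $[t_\lambda^-,t_\lambda^+]$. Hence
$$\text{each step lies in }O(\ell)\text{ of the intervals }[t_\lambda^-,t_\lambda^+].\tag{7}$$
If $u\ge t_\lambda^-$, then $|x_u|\le4\sqrt s\,\lambda$. Summing over dyadic $\lambda$ gives
$$\sum_{\lambda:\,t_\lambda^-\le u}\min(1,|x_u|/\lambda)\lesssim\ell.\tag{8}$$

Put $W_\lambda=\|\alpha_{\ge t_\lambda^-}\|^2/\lambda^2$. Using (5) with $K=8$ in (6) gives $W_\lambda\le32\sum_{u\ge t_\lambda^-}\min(1,|x_u|/\lambda)$. Since $x$ has at most $s$ nonzero entries, (8) yields
$$\sum_\lambda W_\lambda\lesssim s\ell.\tag{9}$$

**Step 2: The number of steps.** Let $\mathcal U$ extract the strictly upper triangular part of a matrix. Recursive halving writes this part as a sum of at most $\ell$ matrices, each made of blocks with disjoint rows and disjoint columns. So $\mathcal U$ increases the spectral norm by a factor of at most $\ell$, a classical fact [11].

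Since $(\Gamma-I)R^{-1}=R^H-R^{-1}$, we have
$$R^{-1}=\Delta-\mathcal U\big((\Gamma-I)R^{-1}\big),\qquad\Delta=\operatorname{diag}(1/R_{tt}).\tag{10}$$
Thus $\|R^{-1}-\Delta\|_{\rm op}\lesssim\epsilon\ell$. If step $t$ has level $\lambda$ and $x_t=0$, then $x=R^{-1}\alpha$ gives
$$\big|\big((R^{-1}-\Delta)\alpha_{\ge t_\lambda^-}\big)_t\big|=|\alpha_t|/R_{tt}\ge\lambda/2.$$
There are therefore $O(\epsilon^2\ell^2W_\lambda)$ such steps. By (9), the number of selections outside the support is $O(\epsilon^2\ell^3s)$, which is less than $s$ for small $c$. Hence $T<2s$.

**Step 3: A weighted bound on $\Gamma-I$.** For $u=(i,j)\in\mathcal S$, put
$$\omega_u=\min\Big(1,\frac s{qd_i}\Big)+\frac{d_i}s+\frac{c_j}q,\qquad\Omega=\operatorname{diag}(\omega_u).$$
We claim that
$$\|(\Gamma-I)f\|^2\lesssim\epsilon^2\ell\sum_u\omega_u|f_u|^2\qquad(f\in\mathbb C^{\mathcal S}).\tag{11}$$

Split $f$ into at most $\ell$ pieces, each supported on the rows with $d\le d_i<2d$ for a power of two $d$. By Cauchy–Schwarz, it suffices to prove (11) without the factor $\ell$ for one piece. If $d\le3s/q$, then $\omega_u\ge1/6$ on the piece, and (4) suffices.

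Otherwise the piece occupies at most $p=\lfloor3s/d\rfloor<q$ rows, and $p/q\le6\omega_u$ on it. Regard $f$ as an $N\times M$ matrix, and put $E=A^HA-I$ and $F=B^HB-I$. Then $(\Gamma-I)f$ is the restriction to $\mathcal S$ of
$$fF^T+Ef+EfF^T.$$

Row $i$ of the first term contributes at most $\epsilon^2(d_i/s)\|f_{i\cdot}\|^2$ to its squared norm, as required. Next, if $f'$ is any matrix supported on the same rows as $f$, then column $j$ of $Ef'$ contributes at most
$$\delta_{p+c_j}(A)^2\|f'_{\cdot j}\|^2\le\epsilon^2\,\frac{p+c_j}q\,\|f'_{\cdot j}\|^2.\tag{12}$$
Taking $f'=f$ settles the second term.

For the third term take $f'=fF^T$. On the columns that meet $\mathcal S$, this matrix has norm at most $\delta_{3s}(B)\|f\|\le\|f\|$. By (12), the columns with $1\le c_j\le p$ contribute at most $2\epsilon^2(p/q)\|f\|^2$.

Fewer than $d$ columns have $c_j>p$. Together with the support of $f_{i\cdot}$, they form a set of at most $\min(2d_i,3s)$ columns. Hence the squared norm of $f'$ on the columns with $c_j>p$ is at most $2\epsilon^2\sum_i(d_i/s)\|f_{i\cdot}\|^2$. Applying (12) with $p+c_j\le3q$ completes the proof of (11).

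Since $\Gamma$ is Hermitian, (11) gives $\|\Omega^{-1/2}(\Gamma-I)\|_{\rm op}\lesssim\epsilon\sqrt\ell$. By (10),
$$R^{-1}=\Delta+\Omega^{1/2}\Psi,\qquad\|\Psi\|_{\rm op}\lesssim\epsilon\ell^{3/2}\le1.\tag{13}$$
We also record that
$$\sum_{u\text{ in row }i}\omega_u\le\frac{4s}q+\frac{d_i^2}s,\qquad\sum_u\omega_u\le18s.\tag{14}$$

**Step 4: Leakage into one column.** Fix a column $j$. Let $\mathcal I_t$ be the set of rows selected in it before step $t$, and let $P_t$ project onto the span of $\{a_i:i\in\mathcal I_t\}$. Regarding $r_t$ as a matrix, put $g_t=r_t\bar b_j$, so that $\langle a_i,g_t\rangle=\langle\phi_{ij},r_t\rangle$. Then $P_tg_t=0$ and $\|A^Hg_t\|_\infty\le\lambda_t$.

Define $J:\mathbb C^{\mathcal S}\to\mathbb C^N$ by $Je_{(i,j')}=F_{jj'}e_i$. Column $j$ of $h_t$ differs from $X_{\cdot j}$ only on $\mathcal I_t$, so
$$g_t=P_t^\perp\big(AX_{\cdot j}+AJR^{-1}\alpha_{\ge t}\big).\tag{15}$$

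Let $J_{\le\tau}$ and $J_{>\tau}$ retain the rows of $J$ with $d_i\le\tau$ and $d_i>\tau$, respectively. By (13), $AJR^{-1}=A\Xi+\Theta$, where
$$\Xi=J_{>3s/q}\Delta+J_{>3s/\sqrt q}\,\Omega^{1/2}\Psi,\qquad\Theta=A\big(J_{\le3s/q}\Delta+J_{\le3s/\sqrt q}\,\Omega^{1/2}\Psi\big).$$
The matrix $\Xi$ has fewer than $q$ nonzero rows. With $\nu_u=\|\Xi e_u\|_1$, we claim that
$$\|\nu\|\lesssim\mu\sqrt s,\qquad\|\Theta\|_{\rm op}^2\lesssim\mu^2s/q.\tag{16}$$

Each column of the first summand of $\Xi$ has $\ell_1$ norm at most $\sqrt2\mu$. By (14), row $i$ of the second summand has Euclidean norm $O(\mu d_i/\sqrt s)$, because it vanishes unless $d_i>3s/\sqrt q$. Minkowski's inequality and $\sum_id_i\le3s$ give the first bound.

For the second bound, sort nonnegative weights $w_i$ in decreasing order and split them into blocks of size $q$. Since $\delta_q(A)\le1$,
$$\Big\|\sum_iw_ia_ia_i^H\Big\|_{\rm op}\le2\Big(\max_iw_i+\frac1q\sum_iw_i\Big).$$
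For $G=AJ_{\le3s/q}$ and for $G=AJ_{\le3s/\sqrt q}\,\Omega^{1/2}$, the matrix $GG^H$ has this form. In both cases $\max_iw_i\lesssim\mu^2s/q$ and $\sum_iw_i\lesssim\mu^2s$, using (14) in the second. This proves (16).

**Step 5: Selections in one column.** We use dyadic chaining, as in the Rademacher–Menshov theorem. Fix a level $\lambda$, and let $\tau_1<\dots<\tau_\kappa$ be the steps of that level that select in column $j$. Write $g^{(l)},P^{(l)},\mathcal I^{(l)}$ for the quantities at step $\tau_l$, and put
$$z_l=AX_{\cdot j}+(A\Xi+\Theta)\alpha_{\ge\tau_l}.$$
Also put $z_0=g^{(0)}=0$ and $\mathcal I^{(0)}=\mathcal I^{(1)}$. For $0\le a<b\le\kappa$, equation (15) gives
$$y_{ab}:=(P^{(b)})^\perp(z_b-z_a)=g^{(b)}-g^{(a)}+P^{(b)}g^{(a)}.$$

Let $\mathcal E=[\tau_a,\tau_b)$ if $a\ge1$, and $\mathcal E=[\tau_b,|\mathcal S|]$ if $a=0$. Then $z_b-z_a=A\xi'+\zeta$. Here $\zeta=\pm\Theta\alpha_{\mathcal E}$ and $\xi'=\pm\Xi\alpha_{\mathcal E}$, with $X_{\cdot j}$ added to $\xi'$ when $a=0$.

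Let $\xi$ be $\xi'$ with its entries in $\mathcal I^{(b)}$ set to zero. Then $y_{ab}=(P^{(b)})^\perp(A\xi+\zeta)$. The support of $\xi$ and $\mathcal I^{(b)}$ together have at most $3q$ elements, so
$$\tfrac12\|\xi\|^2\le\|(P^{(b)})^\perp A\xi\|^2=\big\langle A\xi,\ g^{(b)}-g^{(a)}+P^{(b)}g^{(a)}-(P^{(b)})^\perp\zeta\big\rangle.$$

The entries of $A^Hg^{(a)}$ are bounded by $2\lambda$ and vanish on $\mathcal I^{(a)}$. Hence $P^{(b)}g^{(a)}=A\beta$, where $\beta$ is supported on $\mathcal I^{(b)}$ and $\|\beta\|\le4\lambda|\mathcal I^{(b)}\setminus\mathcal I^{(a)}|^{1/2}$. Since $\beta$ and $\xi$ have disjoint supports, the right side above is at most
$$4\lambda\|\xi\|_1+2\epsilon\|\xi\|\|\beta\|+2\|\xi\|\|\zeta\|.$$
Apply (5) with $K=32$ to each $|\xi_i|/\lambda$, and absorb the terms in $\|\xi\|^2$. Since $\|y_{ab}\|\le2\|\xi\|+\|\zeta\|$, we obtain
$$\frac{\|y_{ab}\|^2}{\lambda^2}\lesssim\sum_i\min\Big(1,\frac{|\xi_i|}\lambda\Big)+\frac{\|\zeta\|^2}{\lambda^2}+\epsilon^2|\mathcal I^{(b)}\setminus\mathcal I^{(a)}|.$$

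Sum this over the dyadic intervals $(a,b]\subseteq(0,\kappa]$ of one fixed length. The sets $\mathcal E$ contain only indices $u\ge t_\lambda^-$, and each index lies in at most two of them. The sum is therefore $O(D_\lambda)$, where
$$D_\lambda=\sum_{\substack{u\ge t_\lambda^-\\u\text{ in column }j}}\min\Big(1,\frac{|x_u|}\lambda\Big)+\sum_{u\ge t_\lambda^-}\frac{\nu_u|\alpha_u|}\lambda+\|\Theta\|_{\rm op}^2W_\lambda+\epsilon^2n_\lambda.$$
Here $n_\lambda$ counts all selections in column $j$ during $[t_\lambda^-,t_\lambda^+]$.

Let $v_l$ be the normalization of $(P^{(l)})^\perp a_i$, where $i$ is the row selected in step $\tau_l$. These vectors are orthonormal, and $|\langle v_l,z_l\rangle|\ge\lambda/2$. The binary expansion of $l$ partitions $(0,l]$ into at most $\ell$ dyadic intervals, and $\langle v_l,z_l\rangle$ is the sum of $\langle v_l,y_{ab}\rangle$ over them. The Cauchy–Schwarz and Bessel inequalities give
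$$\kappa\le4\ell\sum_{(a,b]\text{ dyadic}}\|y_{ab}\|^2/\lambda^2\lesssim\ell^2D_\lambda.$$

It remains to sum over $\lambda$. Since the levels are powers of two,
$$\sum_\lambda\sum_{u\ge t_\lambda^-}\frac{\nu_u|\alpha_u|}\lambda\le2\sum_u\nu_u|\alpha_u|\Big(\sum_{\lambda:\,t_\lambda^-\le u}\lambda^{-2}\Big)^{1/2}\le2\|\nu\|\Big(\sum_\lambda W_\lambda\Big)^{1/2}.$$
By (7), (8), (9) and (16), the number of selections in column $j$ is at most a constant times
$$\ell^2\Big(k\ell+\mu s\sqrt\ell+\frac{\mu^2s^2\ell}q+\epsilon^2\ell q\Big).$$
This is less than $q$ when $c$ is small and $C$ is large. ∎

## Appendix B: Proofs of Theorems 5 and 6

Both proofs use the following lemma, an application of Maurey's empirical method [12].

**Lemma 9.** *Assume (3). Let $\mathcal J$ be a set of at most $s$ columns, let $\mathcal W$ be a finite set of $n\times m$ matrices of norm at most one, and let $0<\eta\le1$. For every $(i,j)$ there is an $X'$, supported in row $i$ and outside the columns $\mathcal J$, such that*
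$$|\langle w,AX'B^T-\phi_{ij}\rangle|\le\eta\qquad(w\in\mathcal W).$$
*Its number of nonzero entries is at most*
$$C\log(2+|\mathcal W|)\Big(\frac1{\eta\mu_0}+\frac1{\eta^2m\mu_0^2}\Big).$$

*Proof:* Since $M/m=1+M\mu_0^2$, the columns of $B$ outside $\mathcal J$ form a frame with lower bound $M\mu_0^2/2$. Hence $b_j=B\gamma$, where $\gamma$ vanishes on $\mathcal J$, $\|\gamma\|^2\le2/(M\mu_0^2)$ and $\|\gamma\|_1\le\sqrt2/\mu_0$.

For $d>0$ and each $l$ in the support of $\gamma$, put
$$p_l=\min\Big\{1,\ d\Big(\frac{|\gamma_l|}{\|\gamma\|_1}+\frac{|\gamma_l|^2}{\|\gamma\|^2}\Big)\Big\}.$$
Independently, set $X'_{il}=\gamma_l/p_l$ with probability $p_l$, and $X'_{il}=0$ otherwise. By Markov's inequality, $X'$ has at most $4d$ nonzero entries with probability at least $1/2$.

The error for $w$ is $\sum_l(X'_{il}-\gamma_l)\langle w,\phi_{il}\rangle$. Its terms are independent and centered, and those with $p_l=1$ vanish. The others are bounded by $\sqrt2/(d\mu_0)$. By tightness of $B$, their variances sum to at most
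$$\frac{\|\gamma\|^2}d\sum_l|\langle w,\phi_{il}\rangle|^2\le\frac2{dm\mu_0^2}.$$
Take $4d$ equal to the stated bound. Bernstein's inequality for the real and imaginary parts, with a union bound, makes all errors at most $\eta$ with probability greater than $1/2$. ∎

**Proof of Theorem 5.** Suppose that every $\rho$-run recovers every element of $\Sigma_{s,1}$ within $T$ steps. Call a run *strict* if all its selections satisfy $|\langle\phi,r_t\rangle|>\rho\lambda_t$. An exact greedy step is strict. By continuity, the selections of a strict run for $X$ form the beginning of a strict run for every sufficiently small perturbation of $X$.

Fix a column $j$. Starting from $X=0$, we construct matrices $X\in\Sigma_{s-1,1}$ with $X_{\cdot j}=0$, each with a complete strict run.

Given one of them, let $\mathcal V$ be the span of its at most $T$ selected atoms, with projector $P_{\mathcal V}$. Let $c_l$ count the selections in column $l$, and let $P_l$ project onto the span of the corresponding vectors $a_i$. Put $r=n-c_j$, and suppose that $r\ge1$.

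Choose $i$ to maximize $\theta=\|P_j^\perp a_i\|^2$, and put $z=P_j^\perp a_i$. By (2), $\theta\ge r/n$. By maximality, $|\langle a_{i'},z\rangle|\le\theta$ for all $i'$, with equality for $i'=i$.

If $c_l\le q$, the RIP of $A$ gives $\|P_lz\|^2\le2c_l\theta^2$. If $c_l>q$, then $\|P_lz\|^2\le\theta\le n\theta^2\le c_l(n/q)\theta^2$. Therefore
$$\sum_l\|P_lz\|^2\le2T(n/q)\theta^2.$$
By (1), a unit element of $\mathcal V$ has the form $\sum_lv_lb_l^T$ with $v_l=P_lv_l$ and $\sum_l\|v_l\|^2\le2$. Since $P_jz=0$, Cauchy–Schwarz gives
$$\|P_{\mathcal V}(zb_j^T)\|^2\le4\mu^2T(n/q)\theta^2\le\theta^2/64.$$

Now $P_{\mathcal V}^\perp\phi_{ij}=zb_j^T-P_{\mathcal V}(zb_j^T)$ and $\mu\le1/16$. So the correlation of $P_{\mathcal V}^\perp\phi_{ij}$ with $\phi_{ij}$ has modulus at least $7\theta/8$. Its correlation with any atom outside column $j$ has modulus at most $3\theta/16$.

Apply Lemma 9 with $\eta=r/(4n)\le\theta/4$ and $\mathcal W=\{P_{\mathcal V}^\perp\phi:\phi\text{ an atom}\}$. Let $\mathcal J$ consist of $j$ and the nonzero columns of $X$. For the resulting $X'$, the corresponding correlations of $P_{\mathcal V}^\perp(AX'B^T)$ are at least $5\theta/8$ and at most $7\theta/16$.

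For small $\tau>0$, the old selections begin a strict run for $X+\tau X'$, after which the residual is $\tau P_{\mathcal V}^\perp(AX'B^T)$. Complete this run by exact greedy steps. The first of them selects in column $j$, so $r$ decreases.

We check the number of paths. The bound $\delta_T(B)\le1/2$ forces $s\le T\le m$, so $n\le m\mu_0$. Hence $X'$ has $O(\Lambda n/(r\mu_0))$ nonzero entries. Each value of $r$ occurs at most once, so the total is $O(\Lambda^2n/\mu_0)$. This is at most $s-1$ when $C$ is large, and the construction continues until $r=0$.

At that point, choose a row $i$ that was not selected in column $j$. It exists because $n<N$, and $\phi_{ij}\in\mathcal V$. Add a sufficiently small nonzero entry to $X$ at $(i,j)$. The same selections form a run for this element of $\Sigma_{s,1}$, and that run halts without selecting $(i,j)$. This is a contradiction. ∎

**Proof of Theorem 6.** Let $\mathcal P$ be the finite set of projectors onto proper subspaces of $\mathbb C^n$ spanned by columns of $A$, including the zero subspace. Choose $\xi$ with no zero entry and $\|\xi\|_1=1$ such that $z=A\xi$ lies in none of these subspaces. Put $\kappa_P=\|A^HP^\perp z\|_\infty$ and $\kappa=\min_P\kappa_P\in(0,1]$.

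Fix a column $j$, and let $\Pi_P$ project onto the orthogonal complement of $\{vb_j^T:v=Pv\}$. The largest correlation of $\Pi_P(zb_j^T)$ with an atom is $\kappa_P$ in column $j$, and at most $\kappa_P/2$ in the other columns.

Apply Lemma 9 successively to all rows $i$, with accuracy $\kappa/8$ and with all the matrices $\Pi_P\phi$ as tests. Each time, exclude $j$ and the columns already used. Let $X$ be the sum of the resulting matrices with weights $\xi_i$. Since $m\mu_0\ge1/\sqrt2$, the number of entries is at most a constant depending on $A$ times $1/\mu_0$. Thus $X\in\Sigma_{s-1,1}$ for a suitable $C_A$.

The correlations of $\Pi_P(AXB^T)$ differ from those of $\Pi_P(zb_j^T)$ by at most $\kappa/8$. By induction, the first $n$ selections of exact OMP lie in column $j$, both for $X$ and for all nearby matrices.

These selections are determined by the numbers $|\langle P^\perp a_i,g\rangle|$, where $g=Y\bar b_j$. The tests with $P=0$ show that every row of $X$ has a nonzero entry in a column $l$ with $\langle b_j,b_l\rangle\ne0$. So the linear map from the entries on the support of $X$ to $g$ is onto. After a small perturbation of those entries, two of the numbers are equal only if they agree identically in $g$. The first $n$ selections are then constant in a neighborhood of $X$.

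Finally, add a sufficiently small entry at an unselected position of column $j$. After $n$ steps its atom lies in the span of the selected atoms, so it is never selected. ∎

## Appendix C: Proof of Theorem 7

We use the standard block decomposition [13, Ch. 6]. Suppose that $\delta=\delta_{2p}(A)\le1/10$. Split a vector $v$ into blocks $v^0,v^1,\dots$ of $p$ entries each, in order of decreasing modulus. Then $\sum_{l\ge1}\|v^l\|\le\|v\|_1/\sqrt p$, and
$$(1-\delta)\|v^0\|^2\le\|Av^0\|\|Av\|+\delta\|v^0\|\sum_{l\ge1}\|v^l\|.$$
Hence
$$\|v^0\|\le2\|Av\|+\frac{\|v\|_1}{9\sqrt p},\qquad\|v\|\lesssim\|Av\|+\frac{\|v\|_1}{\sqrt p}.\tag{17}$$
By (1), the same argument applies to the map $(v_j)\mapsto\sum_jv_jb_j^T$, with moduli replaced by Euclidean norms.

Let $H=\hat X-X$ have columns $h_j$, and put $v_j=Ah_j$. Then $\|v_j\|\le\|h_j\|_1$ and $\|\sum_jv_jb_j^T\|\le2\eta$. Let $S$ be the support of $X$, with part $S_j$ in column $j$. By (17),
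$$\|(h_j)_{S_j}\|_1\le2\sqrt{|S_j|}\,\|v_j\|+\|h_j\|_1/9.\tag{18}$$
Sum over $j$, apply Cauchy–Schwarz with $\sum_j|S_j|\le s$, and use (17) for $B$ with $p=s$. This gives
$$\|H_S\|_1\le8\sqrt s\,\eta+\|H\|_1/3.$$
Minimality gives $\|H\|_1\le2\|H_S\|_1$, so $\|H\|_1\le48\sqrt s\,\eta$. The second part of (17) now yields $\sum_j\|v_j\|^2\lesssim\eta^2$.

We finish with the quotient argument of [14]. Replacing column $j$ of $\hat X$ by $X_{\cdot j}+(n/N)A^Hv_j$ leaves the measurements unchanged, and $\|(n/N)A^Hv_j\|_1\le\sqrt n\|v_j\|$. Minimality therefore implies
$$\|h_j\|_1\le2\|(h_j)_{S_j}\|_1+\sqrt n\|v_j\|.$$
With (18), this gives $\|h_j\|_1\lesssim\sqrt n\|v_j\|$. By (17) with $p=q$, we obtain $\|h_j\|\lesssim\sqrt{n/q}\,\|v_j\|$. Squaring and summing completes the proof. ∎

## Appendix D: Proof of Theorem 8

For $n$ independent uniform rows of the DFT matrix and $\delta\in(0,1)$, [13, Thm. 12.31] states that $\delta_l\le\delta$ with probability at least $1-N^{-\log^3N}$ whenever $n\ge C\delta^{-2}l\log^4N$.

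The quantity $(\delta_l-\delta)_+$ is a convex function of the Gram matrix and is at most $N$. Sampling without replacement does not increase its expectation [15], [16]. Markov's inequality and a union bound over $l$ then show that, with probability $1-O(1/N)$,
$$\delta_l(A)\le C\log^2N\sqrt{l/n}\tag{19}$$
for all $l$ for which the right side is at most one. The corresponding bounds hold for $B$ and, if $m<M$, for the normalized matrix $B_c$ of the unobserved antennas.

Since $mB^HB+(M-m)B_c^HB_c=MI$,
$$\delta_l(B)=M\mu_0^2\,\delta_l(B_c).\tag{20}$$
Recall that $\mu=\delta_2(B)$. Using (19) for $B$ when $m\le M/2$, and (20) otherwise, gives $\mu\lesssim\Lambda^2\mu_0$.

For part 1, apply Theorem 4 with $q\lesssim\Lambda^5(k+s\mu_0)$. By (19), its hypotheses hold if $m\ge C\Lambda^7s$ and either $n\ge C\Lambda^7q$ or $n=N$.

For part 2, if $n<k$, a nonzero $k$-sparse vector lies in the kernel of $A$, and no estimator succeeds. Otherwise the assumption on $n$ gives $s\mu_0\ge C\Lambda^2n$. Condition (3) follows from (19) and (20). Theorem 5 then applies with $q=\max\{1,\lfloor cn/\Lambda^4\rfloor\}$ and $T=\lfloor cm/\Lambda^8\rfloor$, where the constant in $T$ is chosen after the one in $q$.

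Part 3 is Theorem 7 with $q=\lfloor cn/\Lambda^4\rfloor$. ∎
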